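# Higher-Order Diffusion Estimators Without Variance Inflation

Claude

*Autonomous unpublished manuscript*

Fan and Zhang found that Stanton's approximations of order $k$ reduce the discretization bias of drift and diffusion estimators to $O(\Delta^k)$ but multiply the variance by a factor of nearly $4^k$. Fan later asked whether other approximations avoid this loss. We show that they do, for local polynomial estimation at an interior point of a stationary, positive recurrent scalar diffusion with locally smooth coefficients of linear growth. Differences at the $k$ lags $1,\,1+L,\,1+4L,\,1+9L,\ldots$ have order $k$ and inflate the asymptotic variance by at most $e^{45/L}$, uniformly in $k$. When $k$ and $L$ grow slowly, both estimators keep exactly the first-order asymptotic variance, and for infinitely differentiable coefficients their discretization bias is smaller than every power of $\Delta$. Among linear combinations of lagged differences, the construction is optimal up to constants: with order $k\ge2$ and largest lag $m$, the logarithm of the least worst-case inflation is of exact order $k^2/m$. We also obtain the limit law of every fixed scheme for every limiting ratio of the bandwidth to $\Delta^{1/2}$. The variance formulas of Fan and Zhang hold when this ratio tends to zero and in general need correction otherwise.

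KEY WORDS: Discrete orthogonal polynomials; Discretization bias; Local polynomial regression; Richardson extrapolation; Stochastic differential equation.

## 1. INTRODUCTION

Suppose that a solution of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

is recorded at times $\Delta,2\Delta,\ldots$, and that $\mu$ and $\sigma^2$ are to be estimated without parametric assumptions. Here $W$ is a Brownian motion. The interest rate models of Vasicek (1977) and Cox, Ingersoll, and Ross (1985) are familiar instances of (1).

The usual estimators smooth the one-step increments and their squares (Florens-Zmirou 1993; Fan and Yao 1998; Bandi and Phillips 2003). They carry a discretization bias of order $\Delta$. In parametric models, Kessler (1997) reduced this bias to any order without losing efficiency. Gobet, Hoffmann, and Reiß (2004) and Chorowski (2018) used spectral methods to obtain optimal nonparametric rates for reflected diffusions. Stanton (1997) kept the simple regression approach and combined increments over one, two, and three steps.

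Fan and Zhang (2003) extended Stanton's construction to the lags $1,\ldots,k$. Their main result, theorem 4, gives a discretization bias of order $\Delta^k$, with variance inflation factors of order $4^kk^{-5/2}$ for the drift and $4^kk^{-3/2}$ for the squared diffusion. Fan (2005, sec. 3.2) stated as an open problem whether some other higher-order scheme can estimate the two functions nonparametrically without serious inflation. We know of no solution. The closest later result appears to be that of Wanner and Mezić (2023), who fit a fixed finite dictionary of functions and obtain the same leading variance bound for first- and second-order drift differences.

We address three questions, under the conditions of Section 2.3.

1. *Can the inflation be removed?* It can. An explicit scheme with quadratically spaced lags has any prescribed order and bounded inflation (Theorem 1). If the spacing increases slowly, the inflation disappears for both estimators, with no condition linking the bandwidth $h$ to $\Delta$. This is our main result, Theorem 5.
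2. *What does its removal cost?* Longer lags and a larger bias constant are necessary. Theorems 2 and 3 give matching upper and lower bounds on both costs, within the class of linear combinations of lagged differences.
3. *What is the variance of a given scheme?* It depends on the limit of $h/\Delta^{1/2}$, because neighboring responses share increments. Theorem 4 gives the answer for all limits and corrects part of the result of Fan and Zhang.

Spreading the nodes to stabilize an extrapolation is an established idea; see Low, Kliuchnikov, and Wiebe (2019) and Krebsbach, Trauzettel, and Calzona (2022) for Chebyshev-type nodes. Square exponents and the scale $k^2/m$ occur in the study of polynomials with a multiple zero at 1 and in its dual problem (Coppersmith and Rivlin 1992; Borwein, Erdélyi, and Kós 1999, 2013; Erdélyi 2016). We borrow these ideas. Our contribution is the limit theory for overlapping diffusion increments and the optimization of the variance factors that it produces.

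Section 2 contains the results, Section 3 gives numerical values, and Section 4 concludes. All proofs are in the Appendix.

## 2. HIGHER-ORDER APPROXIMATIONS WITH GENERAL LAGS

### 2.1 Weights and Variance Factors of Higher-Order Differences

A *scheme with memory $m$* is a real vector $a=(a_1,\ldots,a_m)$, some of whose entries may vanish. It has *order $k$* if

$$\sum_j ja_j=1,\qquad \sum_j j^ra_j=0\quad(2\le r\le k). \tag{2}$$

Write $\xi_i=X_{i\Delta}$, $\theta_1=\mu$, and $\theta_2=\sigma^2$. From $n+m$ observations we form the responses

$$Y_{\nu,i}=\Delta^{-1}\sum_{j=1}^m a_j(\xi_{i+j}-\xi_i)^\nu,\qquad i=1,\ldots,n,\quad \nu=1,2. \tag{3}$$

The estimator $\hat\theta_\nu$ of $\theta_\nu(x_0)$ is the local polynomial fit of $Y_{\nu,i}$ on $\xi_i$, with fixed degree $q\ge0$ and bandwidth $h$ (Fan and Gijbels 1996). Throughout, the kernel $K$ is a bounded symmetric density on $[-1,1]$ with finitely many discontinuities. Put $u_i=(\xi_i-x_0)/h$, $z(u)=(1,u,\ldots,u^q)^T$, and $e_1=z(0)$. Then

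$$\hat\theta_\nu=\sum_{i=1}^n\omega_iY_{\nu,i},\qquad \omega_i=\frac{e_1^TS_n^{-1}z(u_i)K(u_i)}{nh},\qquad S_n=\frac1{nh}\sum_{i=1}^n z(u_i)z(u_i)^TK(u_i).$$

The equivalent kernel is $K^*(u)=e_1^TS^{-1}z(u)K(u)$, where $S=\int zz^TK$.

We associate three sequences with a scheme:

$$w_j=ja_j,\qquad b_l=\sum_{j\ge l}a_j,\qquad F_d=\sum_{l>d}b_l .$$

Note that $\sum b_l=\sum w_j=1$. Condition (2) says that $\sum_j w_jP(j)=P(0)$ for all polynomials $P$ of degree less than $k$. By Lagrange interpolation, any set $\mathcal J$ of $k$ lags therefore supports exactly one scheme of order $k$, namely

$$w_j=\prod_{j'\in\mathcal J,\ j'\ne j}\frac{j'}{j'-j},\qquad j\in\mathcal J. \tag{4}$$

Stanton's scheme has $\mathcal J=\{1,\ldots,k\}$. For an integer $L\ge1$, we define the *square-lag scheme* by the lags

$$l_i=1+Li^2,\qquad i=0,\ldots,k-1. \tag{5}$$

It uses $k$ differences, as Stanton's does, and its memory is $1+L(k-1)^2$.

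We next define the variance factors. Let $\zeta$ be standard normal and let $\hat K^*$ be the Fourier transform of $K^*$. For $0<\rho<\infty$, set

$$\gamma_\rho(d)=\frac{\int K^*(u)\,EK^*(u+|d|^{1/2}\zeta/\rho)\,du}{\int K^{*2}}
=\frac{\int e^{-|d|t^2/(2\rho^2)}|\hat K^*(t)|^2\,dt}{\int|\hat K^*(t)|^2\,dt}.$$

Put $\gamma_0(d)=1\{d=0\}$ and $\gamma_\infty(d)=1$. In all cases $0\le\gamma_\rho\le1$. Define

$$V_\nu(a,\rho)=\sum_{l,l'}b_lb_{l'}\{2\min(l,l')-1\}^{\nu-1}\gamma_\rho(l-l'),\qquad
\bar V(a)=\max_{\nu=1,2}\ \sup_{0\le\rho\le\infty}V_\nu(a,\rho). \tag{6}$$

Theorem 4 shows that $V_\nu(a,\rho)$ is the variance inflation factor of $\hat\theta_\nu$ when $h/\{\sigma(x_0)\Delta^{1/2}\}\to\rho$. Thus $\bar V(a)$ is the worst case over both estimators and all bandwidth regimes. The extreme cases do not involve the kernel:

$$\begin{aligned}
V_1(a,0)&=\sum_l b_l^2,& V_2(a,0)&=\sum_l(2l-1)b_l^2,\\
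V_1(a,\infty)&=1,& V_2(a,\infty)&=1+2\sum_{d\ge1}F_d^2 .
\end{aligned} \tag{7}$$

The last expression has the form familiar from realized kernels (Barndorff-Nielsen, Hansen, Lunde, and Shephard 2008).

**Theorem 1.** Let $k,L\ge1$ be integers, and let $a$ be the square-lag scheme.

(a) Its nonzero weights are

$$a_1=\prod_{i=1}^{k-1}\Big(1+\frac1{Li^2}\Big)<4,\qquad
a_{l_i}=(-1)^i\,\frac{2a_1}{l_i^2}\binom{2k-2}{k-1+i}\Big/\binom{2k-2}{k-1},\quad 1\le i<k.$$

(b) For every $K$, $q$, and $\rho\in[0,\infty]$,

$$V_1(a,\rho)\le\cosh^2(\pi/\sqrt L),\qquad V_2(a,\rho)\le(1+35/L)\cosh^2(\pi/\sqrt L).$$

In particular, $\bar V(a)\le e^{45/L}$ for all $k$.

### 2.2 The Least Possible Inflation

We now ask whether a much shorter memory could do as well. For integers $0\le r\le j<N$, let

$$c_{jr}=\binom jr\binom{j+r}r\Big/\binom{N-1}r,\qquad \Pi_j=\prod_{i=1}^j\frac{N+i}{N-i}.$$

For $1\le R\le N$ and $\alpha=1,2$, let

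$$\Phi_\alpha(R,N)=\sum_{j=0}^{R-1}\frac{2j+1}{N\,\Pi_j}\Big(\sum_{r=0}^j\frac{c_{jr}}{r+\alpha}\Big)^2. \tag{8}$$

**Theorem 2.** Let $2\le k\le m$ and $\kappa=(k-1)^2/(m-1)$. All minima and infima are over schemes of order $k$ and memory $m$.

(a) We have

$$\min V_1(a,0)=\Phi_1(k,m)\ge\tfrac12\{e^{k^2/(16m)}-1\},$$

$$\min V_2(a,\infty)=1+2\Phi_2(k-1,m-1)\ge1+\kappa/2 .$$

(b) There is an absolute constant $C$ such that

$$e^{\kappa/16}\le\inf\bar V(a)\le e^{C\kappa}.$$

Moreover, the ratio of $\inf\bar V(a)$ to $\prod_{i=1}^{k-1}\{(m+i)/(m-i)\}$ lies between $m^{-2}$ and $m^3$.

(c) If $N\to\infty$ and $R^2/N\to c<\infty$, then

$$\Phi_\alpha(R,N)\to\int_0^ce^{-u}\Big(\int_0^1t^{\alpha-1}e^{ut}\,dt\Big)^2du .$$

In particular, $\min V_1(a,0)\to\int_0^c\{\sinh(u/2)/(u/2)\}^2\,du$ when $m\to\infty$ and $k^2/m\to c$.

Thus the worst-case inflation can be kept bounded exactly when $k^2/m$ is bounded, and it can tend to 1 exactly when $k^2/m\to0$. Fan and Zhang treated the shortest possible memory, $m=k$. There the scheme is unique and the product in (b) is $\binom{2k-1}k$, which explains their rate $4^k$.

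Long lags enlarge the constant in the bias. For a scheme of order $k$, let $\beta_k(a)$ be the least $\beta$ such that

$$\Big|\sum_ja_j\{g(j)-g(0)\}-g'(0)\Big|\le\beta\sup_{t\ge0}|g^{(k+1)}(t)|\quad\text{for all }g\in C^{k+1}[0,\infty). \tag{9}$$

This is the error constant of the scheme as a differentiation formula. For Stanton's scheme it equals $1/(k+1)$.

**Theorem 3.** Let $k\ge2$ and $0<\epsilon\le1/8$. Every scheme of order $k$, of any memory, with $\bar V(a)\le1+\epsilon$ satisfies

$$\beta_k(a)\ge\frac18\Big(\frac{k-1}{64\epsilon}\Big)^{k-1}.$$

The square-lag scheme with $L=\lceil50/\epsilon\rceil$ satisfies $\bar V(a)\le1+\epsilon$ and $\beta_k(a)\le\{51(k-1)/\epsilon\}^{k-1}$.

At inflation $1+\epsilon$, square lags therefore attain, up to absolute constants, both the shortest memory, of order $k^2/\epsilon$, and the smallest value of $\beta_k^{1/(k-1)}$, of order $k/\epsilon$.

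### 2.3 Limit Laws of the Nonparametric Estimators

We use two conditions.

*Condition 1.* On an open interval $I$ containing $x_0$, the functions $\mu$ and $\sigma$ are locally Lipschitz, $\sigma>0$, and $|\mu(x)|+\sigma(x)\le C(1+|x|)$. The solution of (1) stays in $I$, is positive recurrent, and starts from its invariant density $p$.

*Condition 2.* As $n\to\infty$, we have $\Delta\to0$, $h\to0$, $n\Delta\to\infty$, and $nh\to\infty$.

The density $p$ is proportional to $\sigma^{-2}\exp(\int2\mu/\sigma^2)$, so it is positive and continuous. Condition 1 covers the stationary Vasicek model and the stationary square-root model under Feller's condition. No mixing rate is required.

Split the error as

$$\hat\theta_\nu-\theta_\nu(x_0)=\mathcal S_\nu+\mathcal D_\nu+\mathcal N_\nu, \tag{10}$$

where the smoothing bias, the discretization bias, and the noise are

$$\begin{aligned}
\mathcal S_\nu&=\sum_i\omega_i\{\theta_\nu(\xi_i)-\theta_\nu(x_0)\},\\
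\mathcal D_\nu&=\sum_i\omega_i\{E(Y_{\nu,i}\mid\xi_i)-\theta_\nu(\xi_i)\},\\
\mathcal N_\nu&=\sum_i\omega_i\{Y_{\nu,i}-E(Y_{\nu,i}\mid\xi_i)\}.
\end{aligned}$$

The term $\mathcal S_\nu$ is the same for all schemes. Under Conditions 1 and 2, if $\theta_\nu$ is $C^{q+1}$ near $x_0$, it has the usual form

$$\mathcal S_\nu=\frac{\theta_\nu^{(q+1)}(x_0)}{(q+1)!}\,h^{q+1}\int u^{q+1}K^*(u)\,du+o_P(h^{q+1}). \tag{11}$$

Let $\mathcal Lf=\mu f'+\sigma^2f''/2$, and let $\Lambda_{\nu,r}(x)$ be the value at $y=x$ of $\mathcal L^r$ applied to $y\mapsto(y-x)^\nu$. Thus $\Lambda_{\nu,1}=\theta_\nu$. Put

$$v_\nu=\frac{\nu\,\sigma^{2\nu}(x_0)}{p(x_0)}\int K^{*2}.$$

By asymptotic variance we always mean the variance of the limiting normal law.

**Theorem 4.** Assume Conditions 1 and 2. Let $a$ be a fixed scheme of order $k\ge1$, and suppose that $h/\{\sigma(x_0)\Delta^{1/2}\}\to\rho\in[0,\infty]$. Then, for $\nu=1,2$,

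$$(nh\Delta^{2-\nu})^{1/2}\mathcal N_\nu\xrightarrow{d}N\big(0,\,v_\nu V_\nu(a,\rho)\big).$$

If $\mu$ and $\sigma^2$ are $C^{2k}$ near $x_0$, then also

$$\mathcal D_\nu=\frac{\sum_jj^{k+1}a_j}{(k+1)!}\,\Lambda_{\nu,k+1}(x_0)\,\Delta^k+o_P(\Delta^k).$$

*Remark 1.* For Stanton's scheme, $V_1(a,0)$ and $V_2(a,0)$ are the factors of Fan and Zhang. Their formulas (25) and (28) are therefore correct when $h=o(\Delta^{1/2})$. They were stated for $h=O(\Delta^{1/2})$ and $h=O(\Delta^{1/4})$, respectively, and do not hold on these larger ranges. For example, $k=2$ gives

$$V_1=\tfrac52-\tfrac32\gamma_\rho(1),\qquad V_2=3-\tfrac32\gamma_\rho(1),$$

and $\gamma_\rho(1)>0$ whenever $\rho>0$. The additional terms are covariances of overlapping responses. A bound on the transition density does not make them negligible, because that density grows like $\Delta^{-1/2}$. When $\rho=\infty$, no fixed scheme inflates the drift variance, whereas every fixed scheme of order $k\ge2$ inflates the diffusion variance, by Theorem 2(a).

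Letting the spacing grow removes the inflation in all regimes at once.

**Theorem 5.** Assume Conditions 1 and 2. Use the square-lag scheme with any orders $k=k_n\ge1$ and spacings $L=L_n\to\infty$ such that $m=1+L(k-1)^2\le1/\Delta$. Let $\mathcal N_\nu^{(1)}$ be the noise term of the first-order scheme $a=(1)$.

(a) For $\nu=1,2$,

$$(nh\Delta^{2-\nu})^{1/2}(\mathcal N_\nu-\mathcal N_\nu^{(1)})\xrightarrow{P}0
\qquad\text{and}\qquad
(nh\Delta^{2-\nu})^{1/2}\mathcal N_\nu\xrightarrow{d}N(0,v_\nu).$$

(b) Let $s\ge1$ be a fixed integer. If $\mu$ and $\sigma^2$ are $C^{2s}$ near $x_0$ and $k_n\ge s$ eventually, then

$$\mathcal D_\nu=O_P(k\,m^{s-1}\Delta^s).$$

(c) Take $k=L=\lceil\log(1/\Delta)\rceil$. If $\mu$ and $\sigma^2$ are $C^\infty$ near $x_0$, then $\mathcal D_\nu=o_P(\Delta^s)$ for every $s$. If also $n\Delta^c\to0$ for some $c>0$, then

$$(nh\Delta^{2-\nu})^{1/2}\{\hat\theta_\nu-\theta_\nu(x_0)-\mathcal S_\nu\}\xrightarrow{d}N(0,v_\nu).$$

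*Remark 2.* Fix $k$ and suppose that the coefficients are $C^{2k+2}$ near $x_0$. This is the smoothness that gives the remainder $O(\Delta^{k+1})$ in the bias expansion of Fan and Zhang. With $k+1$ square lags and $L=\lceil\log(1/\Delta)\rceil$, the discretization bias is $o_P(\Delta^k)$ and both variance factors equal 1. Stanton's scheme of order $k$ is thus improved in bias, and its variance inflation is eliminated.

*Remark 3.* The tuning in (c) requires no knowledge of the smoothness. For $C^{2s}$ coefficients, part (b) gives $\mathcal D_\nu=O_P\{\Delta^s\log^{3s-2}(1/\Delta)\}$.

## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas in (7). A spacing as small as $L=4$ already removes the exponential growth.

*Table 1. Variance Inflation Factors for Consecutive Lags and for Square Lags With $L=4$*

| Lags | Factor | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|---|
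| Consecutive | $V_1(a,0)$ | 2.50 | 4.83 | 9.25 | 18.95 | 2,364.6 |
| | $V_2(a,0)$ | 3.00 | 8.00 | 21.67 | 61.50 | 20,527.2 |
| | $V_2(a,\infty)$ | 1.50 | 2.61 | 4.86 | 9.93 | 1,238.3 |
| Square | $V_1(a,0)$ | 1.45 | 1.60 | 1.68 | 1.72 | 1.81 |
| | $V_2(a,0)$ | 1.50 | 1.70 | 1.81 | 1.87 | 2.00 |
| | $V_2(a,\infty)$ | 1.15 | 1.24 | 1.29 | 1.33 | 1.39 |

To see the effect of the bias constant, take a linear drift with mean-reversion speed $\lambda>0$. Applying (9) to $g(t)=E(X_{t\Delta}\mid X_0=x)$ bounds the relative discretization bias of the drift by $\beta_k(a)(\lambda\Delta)^k$. Let $\lambda=.21459$, as in the simulations of Fan and Zhang, and consider monthly data. The bound is about $9\times10^{-3}$ for the first-order scheme, $1.4\times10^{-6}$ for the lags $1,2,3$, and $2\times10^{-5}$ for the lags $1,5,17$. Both third-order schemes remove nearly all of the bias, but their factors $V_1(a,0)$ are 4.83 and 1.60.

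## 4. CONCLUSION

Exponential variance inflation comes from placing $k$ differences on the first $k$ lags. Under Conditions 1 and 2 and local smoothness, quadratically spaced lags give any order of accuracy with bounded inflation, and a slowly increasing spacing gives the first-order variance itself. The price is a longer memory and a larger error constant, and square lags pay it at the optimal rate.

Our lower bounds concern responses of the form (3); they are not minimax bounds over all estimators. The limit theorems are pointwise and assume stationarity. We have not studied data-driven choices of $k$ and $L$.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

Put $r=k-1$ and $y=L^{-1/2}$. Formula (4) gives the stated $a_1$. Euler's product then gives $a_1\le\sinh(\pi y)/(\pi y)$, which is less than both 4 and $\cosh(\pi y)$. For $1\le i\le r$, with products over $0\le j\le r$,

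$$\prod_{j\ne i}l_j=\frac{a_1L^r(r!)^2}{l_i},\qquad
\prod_{j\ne i}(l_j-l_i)=L^r\prod_{j\ne i}(j-i)(j+i)=\frac{(-1)^iL^r(r-i)!\,(r+i)!}{2}.$$

The ratio of these products is $w_{l_i}=l_ia_{l_i}$. This proves (a).

In particular $|w_{l_i}|\le2a_1/l_i$, so

$$\sum_l|b_l|\le\sum_j|w_j|\le a_1\Big(1+2\sum_{i\ge1}\frac{y^2}{y^2+i^2}\Big)=a_1\pi y\coth(\pi y)\le\cosh(\pi y). \tag{A.1}$$

The numbers $a_{l_1},a_{l_2},\ldots$ alternate in sign and decrease in modulus. Hence $|b_l|\le2a_1/(L^2i^4)$ for the $L(2i-1)$ indices $l$ with $l_{i-1}<l\le l_i$. These indices satisfy $l-1\le Li^2$. It follows that

$$\sum_l(l-1)^{1/2}|b_l|\le\frac{2a_1}{\sqrt L}\sum_{i\ge1}\frac{2i-1}{i^3}\le\frac{4.18\,a_1}{\sqrt L}. \tag{A.2}$$

Since $0\le\gamma_\rho\le1$ and $2\min(l,l')-1\le1+2\{(l-1)(l'-1)\}^{1/2}$, we have

$$V_1\le\Big(\sum_l|b_l|\Big)^2,\qquad V_2\le\Big(\sum_l|b_l|\Big)^2+2\Big(\sum_l(l-1)^{1/2}|b_l|\Big)^2 .$$

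Now (A.1) and (A.2) give the two bounds in (b). The final assertion follows from $\cosh^2t\le e^{t^2}$ and $35+\pi^2<45$. ∎

### A.2 Proof of Theorem 2

*The exact minima.* Condition (2) means that $\sum_lb_l\{P(l)-P(l-1)\}=P'(0)$ for every polynomial $P$ of degree at most $k$. Taking $P(x)=\binom x{r+1}$ shows that it is equivalent to

$$\sum_{l=1}^mb_l\binom{l-1}r=\frac{(-1)^r}{r+1},\qquad 0\le r<k. \tag{A.3}$$

Vectors $b$ with sum 1 correspond bijectively to vectors $(F_1,\ldots,F_{m-1})$. Because $\sum_{d=1}^{l-1}\binom{d-1}r=\binom{l-1}{r+1}$, the equations in (A.3) with $r\ge1$ become

$$\sum_{d=1}^{m-1}F_d\binom{d-1}r=-\frac{(-1)^r}{r+2},\qquad 0\le r<k-1. \tag{A.4}$$

We use the discrete Chebyshev polynomials $Q_j(x)=\sum_{r=0}^j(-1)^rc_{jr}\binom xr$, for $0\le j<N$. They are the Hahn polynomials with both parameters zero, and they satisfy

$$\sum_{x=0}^{N-1}Q_i(x)Q_j(x)=\frac{N\,\Pi_j}{2j+1}\,1\{i=j\}$$

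(Koekoek, Lesky, and Swarttouw 2010, sec. 9.5).

For a vector $f$ on $\{0,\ldots,N-1\}$, impose the constraints $\sum_xf_x\binom xr=(-1)^r/(r+\alpha)$ for $r<R$. They prescribe $\sum_xf_xQ_j(x)=\sum_rc_{jr}/(r+\alpha)$ for $j<R$ and leave the other components of $f$ free. The least value of $\sum f_x^2$ is therefore $\Phi_\alpha(R,N)$. Applying this to $b$ and to $-F$, and using (7), gives both equalities in (a).

*The lower bounds.* The Chu–Vandermonde identity gives

$$\sum_rc_{jr}={}_2F_1(-j,j+1;1-N;1)=\Pi_j .$$

Summing the relation $r(N-r)c_{jr}=(j+1-r)(j+r)c_{j,r-1}$ over $1\le r\le j$ gives

$$\sum_rr\,c_{jr}=t_j\Pi_j,\qquad t_j=\frac{j(j+1)}{N+1}.$$

By Jensen's inequality, $\sum_rc_{jr}/(r+2)\ge\Pi_j/(2+t_j)$. Also $\log\Pi_j\ge\sum_{i\le j}2i/N\ge t_j$. Consequently,

$$\Phi_2(R,N)\ge\sum_{j<R}\frac{2j+1}N\,\frac{e^{t_j}}{(2+t_j)^2}.$$

For $t\ge0$ we have $e^t/(2+t)^2\ge\max(1/4,\,e^{t/2}/16)$. Write $\tau=R^2/N$. The first of these bounds gives $\Phi_2\ge\tau/4$.

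To use the second, keep only the terms with $j\ge\lfloor R/2\rfloor$. They satisfy $t_j\ge(\tau-1)/8$, and their factors $(2j+1)/N$ sum to at least $3\tau/4$. Thus

$$2\Phi_2(R,N)\ge\frac{3\tau}{32}e^{(\tau-1)/16}\ge\frac\tau{16}e^{\tau/16}\ge e^{\tau/16}-1 .$$

Since $\Phi_1\ge\Phi_2$, this proves the inequalities in (a) and the bound $\inf\bar V\ge e^{\kappa/16}$.

*The upper bound.* If $\kappa\le1$, take square lags with $L=\lfloor1/\kappa\rfloor\ge1/(2\kappa)$. The memory is at most $m$, and Theorem 1 gives $\bar V\le e^{90\kappa}$.

Suppose now that $\kappa>1$. Associate with a scheme the polynomial $H(z)=1-\sum_jw_jz^j$. Schemes of order $k$ and memory $m$ correspond exactly to real polynomials of degree at most $m$ that satisfy $H(0)=1$ and are divisible by $(1-z)^k$. The norm $\|\sum_jf_jz^j\|=\sum_j(1+j)^{1/2}|f_j|$ is submultiplicative, and

$$\bar V(a)\le\Big(\sum_l(2l-1)^{1/2}|b_l|\Big)^2\le2\Big(\sum_jj^{1/2}|w_j|\Big)^2\le2\|H\|^2. \tag{A.5}$$

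It suffices to find an admissible $H$ with $\log\|H\|\le C\kappa$. Note that $k^2/m\le4\kappa$. If $m<6k$, then $k\le24\kappa$, and $H=(1-z)^k$ will do.

If $m\ge6k$, put $r=\lfloor m/(2k)\rfloor$. Then $3\le r\le k$, because $\kappa>1$ implies $m<k^2$. Let $H_r$ be the polynomial of the scheme (4) on the lags $\{1+i^2:0\le i<r\}\cup\{3\}$. It has degree at most $r^2$ and is divisible by $(1-z)^r$.

Adding the lag 3 multiplies the weight $w_l$ at $l=1+i^2$ by $3/(3-l)$, whose modulus is at most $9/l$. By Theorem 1(a), the new weight is at most $72/l^2$ in modulus. The weight at 3 is bounded by the convergent product $\prod_{i\ge2}\{1+3/(i^2-2)\}$. Hence $\|H_r\|$ is bounded by an absolute constant.

Take $H=H_r^{\lceil k/r\rceil}$. It is divisible by $(1-z)^k$ and has degree at most $2kr\le m$. The exponent is at most $2k/r\le8k^2/m\le32\kappa$, so $\log\|H\|\le C\kappa$, as required.

*The product formula.* We have $\Pi_j/(j+1)\le\sum_rc_{jr}/(r+1)\le\Pi_j$. With $N=m$, this gives $m^{-2}\Pi_{k-1}\le\Phi_1(k,m)\le m\Pi_{k-1}$. By (A.5) and the Cauchy–Schwarz inequality, $V_1(a,0)\le\bar V(a)\le m^2V_1(a,0)$. Minimizing over $a$ completes (b).

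*The limit.* Set $c_{jr}=0$ for $r>j$. For $r\le j$,

$$c_{jr}=\frac1{r!}\prod_{i=1}^r\frac{(j+1-i)(j+i)}{N-i}.$$

Uniformly in $j<R=O(N^{1/2})$, we have $c_{jr}\le C^r/r!$, and $c_{jr}-(j^2/N)^r/r!\to0$ for each fixed $r$. With $u=j^2/N$, it follows that, uniformly in $j$,

$$\Pi_j=e^u+o(1),\qquad \sum_r\frac{c_{jr}}{r+\alpha}=\int_0^1t^{\alpha-1}e^{ut}\,dt+o(1).$$

Since $(2j+1)/N=\{(j+1)^2-j^2\}/N$, expression (8) differs by $o(1)$ from a Riemann sum for the integral in (c). ∎

### A.3 Proof of Theorem 3

Let $\phi=g''$. Summation by parts gives

$$\sum_ja_j\{g(j)-g(0)\}-g'(0)=\int_0^1(1-t)\phi(t)\,dt+\sum_{d\ge1}F_d\int(1-|t-d|)_+\phi(t)\,dt. \tag{A.6}$$

By (7), $\sum_{d\ge1}F_d^2\le\epsilon/2$. The triangular functions in (A.6) each integrate to 1, and their sum is at most 1. By the Cauchy–Schwarz and Jensen inequalities, the last sum in (A.6) is at most $\{(\epsilon/2)\int_0^\infty\phi^2\}^{1/2}$ in modulus.

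Choose $\phi(t)=\psi(16\epsilon t)$, where

$$\psi(t)=\frac{\sin^2\sqrt t}{t}=\frac12\int_0^2(2-v)\cos(v\sqrt t)\,dv .$$

We have $1-t/3\le\psi(t)$ and $0\le\psi(t)\le\min(1,1/t)$. Thus $\int\phi^2\le1/(8\epsilon)$, and (A.6) is at least $1/2-1/9-1/4>1/8$.

For $r\ge1$, induction and integration by parts give

$$\frac{d^r}{dt^r}\cos\sqrt t=\frac{(-1)^r}{2^{2r-1}(r-1)!}\int_0^1(1-v^2)^{r-1}\cos(v\sqrt t)\,dv .$$

The modulus of this derivative on $[0,\infty)$ is largest at 0, where it equals $r!/(2r)!\le r^{-r}$. Hence $|\psi^{(r)}|\le(4/r)^r$. With $r=k-1$ we obtain $|g^{(k+1)}|\le\{64\epsilon/(k-1)\}^{k-1}$, which proves the lower bound.

For a scheme of the form (4), $\sum_ja_j\{g(j)-g(0)\}$ is the derivative at 0 of the polynomial interpolating $g$ on $\{0\}\cup\mathcal J$. The interpolation remainder formula gives

$$\beta_k(a)=\frac1{(k+1)!}\prod_{j\in\mathcal J}j,$$

with equality in (9) for $g(t)=t^{k+1}$. For square lags this is $a_1L^{k-1}\{(k-1)!\}^2/(k+1)!\le\{L(k-1)\}^{k-1}$. Finally, $L\le51/\epsilon$ and $e^{45/L}\le e^{0.9\epsilon}\le1+\epsilon$. ∎

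### A.4 Proof of Theorem 4

Let $J\subset I$ be a small compact interval with $x_0$ in its interior. Write $E_x$ for expectation given $X_0=x$, and $\mathcal G_i$ for the history up to time $i\Delta$. Linear growth and the Burkholder and Gronwall inequalities give

$$E_x\sup_{u\le t}|X_u-x|^r\le C_rt^{r/2},\qquad x\in J,\ t\le1,\ r\ge2. \tag{A.7}$$

Condition 1 also gives

$$|\mu(y)-\mu(x)|+|\sigma(y)-\sigma(x)|\le C|y-x|,\qquad x\in J,\ y\in I. \tag{A.8}$$

Call a sequence of functions $g=g_n$ *local* if $|g|\le C\,1_{[x_0-h,\,x_0+h]}$. We need three lemmas, in which Conditions 1 and 2 are assumed.

**Lemma A.1.** If $\mu$ and $\sigma^2$ are $C^{2s}$ on a neighborhood of $J$, then

$$E_x(X_t-x)^\nu=\sum_{r=1}^{s+1}\frac{t^r}{r!}\Lambda_{\nu,r}(x)+t^{s+1}\eta(t,x),$$

where $\eta$ is bounded on $(0,1]\times J$ and tends to 0 as $t\to0$, uniformly on $J$. The function $\Lambda_{\nu,s+1}$ is continuous on $J$.

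*Proof.* Let $\chi$ be a smooth cutoff, compactly supported in that neighborhood and equal to 1 near $J$. Put $f_x(y)=\chi(y)(y-x)^\nu$. The functions $\mathcal L^rf_x$ are $C^2$ with compact support for $r\le s$. The function $\mathcal L^{s+1}f_x(y)$ is bounded and uniformly continuous in $(x,y)\in J\times I$. Iterating Dynkin's formula gives

$$E_xf_x(X_t)=\sum_{r=1}^s\frac{t^r}{r!}\Lambda_{\nu,r}(x)+\int_0^t\frac{(t-u)^s}{s!}E_x\mathcal L^{s+1}f_x(X_u)\,du .$$

By (A.7), the last expectation tends to $\Lambda_{\nu,s+1}(x)$ uniformly on $J$ as $u\to0$. Removing the cutoff changes the left side by at most $CE_x|X_t-x|^{2s+4}\le Ct^{s+2}$. ∎

**Lemma A.2.** If $g$ is local, then $(nh)^{-1}\sum_{i=1}^ng(\xi_i)-h^{-1}\int gp\to0$ in $L^2$.

*Proof.* We use the standard reversibility of scalar diffusions (see, e.g., Fukushima 2010). On $L^2(p)$ the transition semigroup is $e^{-tG}$, with $G$ self-adjoint and nonnegative. Every $f$ in the domain of $G$ is locally absolutely continuous and satisfies $\langle f,Gf\rangle=\frac12\int\sigma^2f'^2p$.

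Put $T=n\Delta$, $\bar g=g-\int gp$, and $f=(1+TG)^{-1}\bar g$. For $\lambda\ge0$,

$$\frac1{n^2}\sum_{i,j=1}^ne^{-\lambda|i-j|\Delta}\le\min\Big\{1,\frac2{n(1-e^{-\lambda\Delta})}\Big\}\le\frac2n+\frac3{1+T\lambda}.$$

The spectral theorem therefore gives

$$\operatorname{var}\Big\{\frac1n\sum_ig(\xi_i)\Big\}\le\frac{Ch}n+3A^2,\qquad
A^2=\langle\bar g,f\rangle=\|f\|^2+T\langle f,Gf\rangle .$$

Since $f$ has mean zero, $A^2=\langle g,f\rangle\le Ch\sup_J|f|$.

Fix $0<\epsilon<1/2$. Choose a compact interval $J'$ with $J\subset J'\subset I$ whose complement has probability at most $\epsilon^2$. By the Cauchy–Schwarz inequality on the complement, the $p$-average of $f$ over $J'$ is at most $2\epsilon\|f\|$ in modulus. The oscillation of $f$ on $J'$ is at most $C_\epsilon\langle f,Gf\rangle^{1/2}$. Thus $\sup_J|f|\le(2\epsilon+C_\epsilon T^{-1/2})A$, and so

$$A\le Ch(2\epsilon+C_\epsilon T^{-1/2}).$$

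Since $T\to\infty$ and $\epsilon$ is arbitrary, $A=o(h)$. Together with $nh\to\infty$, this shows that the variance is $o(h^2)$. ∎

Lemma A.2 gives $S_n\to p(x_0)S$ in probability and $\sum|\omega_i|=O_P(1)$. The weights $\omega_i$ reproduce polynomials of degree $q$ and vanish when $|\xi_i-x_0|>h$. Taylor's formula and Lemma A.2 now give (11). Inserting Lemma A.1, with $s=k$, into (3) and using (2) gives the expansion of $\mathcal D_\nu$.

We turn to the noise. Fix $\nu$, and define

$$M_{il}=\int_{(i+l-1)\Delta}^{(i+l)\Delta}\nu(X_t-\xi_i)^{\nu-1}\sigma(X_t)\,dW_t .$$

By Itô's formula, $(\xi_{i+l}-\xi_i)^\nu-(\xi_{i+l-1}-\xi_i)^\nu$ is $M_{il}$ plus a time integral over the same interval. The integrand is $\mu(X_t)$ if $\nu=1$, and $2(X_t-\xi_i)\mu(X_t)+\sigma^2(X_t)$ if $\nu=2$. Let $D_{il}$ be this integral minus its conditional mean given $\mathcal G_i$. By the Markov property,

$$\Delta\{Y_{\nu,i}-E(Y_{\nu,i}\mid\xi_i)\}=\sum_lb_l(M_{il}+D_{il}).$$

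For a local $g$ and a sequence $c$ supported on $1\le l\le1/\Delta$, put

$$Z(g,c)=(nh\Delta^\nu)^{-1/2}\sum_{i=1}^ng(\xi_i)\sum_lc_l(M_{il}+D_{il}).$$

**Lemma A.3.** We have $\|Z(g,c)\|_2\le C\sum_ll^{1/2}|c_l|$. The part of $Z(g,c)$ involving the $D_{il}$ has $L^2$ norm at most $C\Delta^{1/2}\sum_ll|c_l|$. The constant does not depend on $c$ or $n$.

*Proof.* On the event $\xi_i\in J$, (A.7), (A.8), and Burkholder's inequality give

$$E(|M_{il}|^r\mid\mathcal G_i)\le C_r(l\Delta^\nu)^{r/2}\quad(r\ge2),\qquad E(D_{il}^2\mid\mathcal G_i)\le Cl\Delta^3. \tag{A.9}$$

For the second bound, note that the integrand differs from $\theta_\nu(\xi_i)$ by at most $C(l\Delta)^{1/2}$ in conditional $L^2$ norm.

Fix $l$. The variables $g(\xi_i)M_{il}$ are orthogonal, so their sum has second moment at most $Cnhl\Delta^\nu$. The variables $g(\xi_i)D_{il}$ are orthogonal whenever their indices differ by at least $l$, so their sum has second moment at most $Cnhl^2\Delta^3\le Cnh\Delta^\nu l^2\Delta$. Minkowski's inequality and $l\Delta\le1$ complete the proof. ∎

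Put $g^*(x)=K^*\{(x-x_0)/h\}$. Apply Lemma A.3 to each coordinate of $z(u)K(u)$, with $u=(x-x_0)/h$, and use the convergence of $S_n$. This gives

$$(nh\Delta^{2-\nu})^{1/2}\mathcal N_\nu=Z(g^*,b)/p(x_0)+o_P(1). \tag{A.10}$$

Relation (A.10) holds for any sequence of schemes with $m\Delta\le1$ and $\sum_ll^{1/2}|b_l|$ bounded.

For a fixed scheme, the $D_{il}$ are negligible by Lemma A.3. Grouping the remaining terms by their interval of integration gives $Z(g^*,b)=\sum_tU_t+o_P(1)$, where

$$U_t=(nh\Delta^\nu)^{-1/2}\sum_{l:\,1\le t-l\le n}b_l\,g^*(\xi_{t-l})M_{t-l,l},\qquad t=2,\ldots,n+m.$$

The $U_t$ are martingale differences for $(\mathcal G_t)$, and (A.9) gives $\sum_tEU_t^4\le C/(nh)\to0$. By the martingale central limit theorem (Hall and Heyde 1980, cor. 3.1), it remains to prove that

$$\sum_tE(U_t^2\mid\mathcal G_{t-1})\xrightarrow{P}p(x_0)^2v_\nu V_\nu(a,\rho). \tag{A.11}$$

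Expand the square, and consider a pair $l\ge l'$ with $d=l-l'$. The coefficient of $b_lb_{l'}$ for this ordered pair is $(nh)^{-1}\sum_{i=1}^{n-d}\Psi_i$, where

$$\Psi_i=\Delta^{-\nu}E\{g^*(\xi_i)g^*(\xi_{i+d})M_{il}M_{i+d,l'}\mid\mathcal G_{i+l-1}\}.$$

By (A.9) and the Cauchy–Schwarz inequality, $E\Psi_i^2\le Ch$, and $E(\Psi_i\mid\mathcal G_i)=\psi_n(\xi_i)$ for a local function $\psi_n$. The variables $\Psi_i-\psi_n(\xi_i)$ are orthogonal at distances of at least $m$, so their sum is $O_P\{(nh)^{1/2}\}$. Lemma A.2 yields

$$\frac1{nh}\sum_i\Psi_i=\int_{-1}^1\psi_n(x_0+hu)\,p(x_0+hu)\,du+o_P(1). \tag{A.12}$$

Fix $u$, start the process at $x=x_0+hu$, and let $B_t=\Delta^{-1/2}W_{t\Delta}$. By (A.7) and (A.8), both

$$\sup_{t\le m}|\sigma(X_{t\Delta})-\sigma(x_0)|\qquad\text{and}\qquad\sup_{t\le m}|\Delta^{-1/2}(X_{t\Delta}-x)-\sigma(x_0)B_t|$$

tend to 0 in every $L^r$. Hence $\Delta^{-\nu}M_{0l}M_{dl'}-\sigma^{2\nu}(x_0)\,\Xi\to0$ in $L^1$, where

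$$\Xi=\nu^2\int_{l-1}^lB_t^{\nu-1}\,dB_t\int_{l-1}^l(B_t-B_d)^{\nu-1}\,dB_t .$$

Since $d\le l-1$, the Itô isometry gives $E(\Xi\mid B_d)=1$ for $\nu=1$. For $\nu=2$ it gives $E(\Xi\mid B_d)=4\int_{l-1}^l(t-d)\,dt=2(2l'-1)$. In both cases,

$$E(\Xi\mid B_d)=\nu(2l'-1)^{\nu-1}.$$

Next consider the bounded factor $g^*(\xi_d)=K^*\{u+(X_{d\Delta}-x)/h\}$. It equals $K^*(u)$ if $d=0$. For $d\ge1$ there are three cases.

- If $0<\rho<\infty$, it differs from $K^*(u+B_d/\rho)$ by $o_P(1)$, because $B_d$ has a density and $K^*$ has finitely many discontinuities.
- If $\rho=\infty$, it tends in probability to $K^*(u)$ at every continuity point $u$.
- If $\rho=0$, it tends in probability to 0, because $|X_{d\Delta}-x|/h\to\infty$ in probability.

By dominated convergence, the right side of (A.12) tends in every case to

$$p(x_0)\,\nu\sigma^{2\nu}(x_0)\,(2l'-1)^{\nu-1}\gamma_\rho(d)\int K^{*2}.$$

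Summing over all pairs proves (A.11). With (A.10), this proves the theorem. ∎

### A.5 Proof of Theorem 5

Let $b^{(1)}=(1,0,0,\ldots)$ be the sequence $b$ of the first-order scheme. Since $b_1-1=-\sum_{l\ge2}b_l$, inequality (A.2) gives

$$\sum_ll^{1/2}|b_l-b_l^{(1)}|\le3\sum_{l\ge2}(l-1)^{1/2}|b_l|\le CL^{-1/2},$$

uniformly in $k$. Thus (A.10) applies to both schemes, and Lemma A.3 gives

$$\|Z(g^*,b)-Z(g^*,b^{(1)})\|_2\le CL^{-1/2}\to0.$$

This is the first assertion of (a).

Every subsequence has a further subsequence along which $h/\Delta^{1/2}$ converges in $[0,\infty]$. The first-order scheme has $V_\nu=1$ for every $\rho$. Theorem 4 therefore gives the limit $N(0,v_\nu)$ for its normalized noise along the whole sequence, and (a) follows.

For (b), Lemma A.1 applies at every lag because $m\Delta\le1$. The terms of orders $2,\ldots,s$ cancel by (2). Using $|w_{l_i}|\le8/l_i$, we obtain

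$$\sup_{x\in J}|E(Y_{\nu,1}\mid\xi_1=x)-\theta_\nu(x)|\le C\Delta^s\sum_jj^s|w_j|\le8C\,k\,m^{s-1}\Delta^s .$$

Since $\sum|\omega_i|=O_P(1)$, this proves (b).

In (c) we have $m\le k^3$, so $m\Delta\to0$. Part (b), applied with $s+1$ in place of $s$, gives $\mathcal D_\nu=o_P(\Delta^s)$ for every integer $s\ge1$. If $n\Delta^c\to0$, choose $s\ge c/2$. Then $(nh\Delta^{2-\nu})^{1/2}\mathcal D_\nu=o_P(1)$, and the conclusion follows from (a) and (10). ∎
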